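# The optimal generalization rate of nonconvex optimization when the gradient is Lipschitz in the data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how small the gradient of a smooth nonconvex test loss can be made from $n$ examples. The examples lie in $[0,1]^q$, the gradient of the loss is Lipschitz in the example, and the number of parameters is unrestricted. Two bounds on the squared gradient norm were known: $n^{-2/q}$, from early stopping and Wasserstein concentration, and $n^{-2/3}$, from one pass of a variance-reduced method. We show that for $q\ge3$ neither is optimal. Over all algorithms that access the loss at the sampled examples, the minimax rate is $n^{-2(q+1)/(3q)}$ up to logarithmic factors. It is attained by an early stopping method that reweights its training set as it runs. The lower bound allows unlimited computation and data reuse. We also obtain the dependence on all problem constants other than $q$, which identifies when the Wasserstein bound is the best possible.

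## 1 INTRODUCTION

The goal of training a model is to make progress on the test loss
$$f_G(x)=\mathbb E_{y\sim\mu}[f(y,x)],\qquad x\in\mathbb R^d,$$
using $n$ independent examples from $\mu$. When $f$ is nonconvex, progress is commonly measured by $\|\nabla f_G(x)\|^2$. Since $d$ may far exceed $n$, one wants guarantees that do not involve $d$.

Flynn et al. (2020) obtained such a guarantee for early stopping. They assume that $\nabla_xf$ is Lipschitz in the example $y\in\mathbb R^q$ as well as in $x$. The training and test gradients then differ by at most a multiple of the Wasserstein distance between $\mu$ and its empirical version. The resulting rate, $n^{-2/q}$, deteriorates quickly with $q$. One-pass methods ignore the geometry of the data and attain $n^{-2/3}$ for every $q$. Flynn et al. asked how their approach could be combined with analyses that depend on the length of training.

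We determine the best that any such combination can achieve. With the problem constants fixed, the squared gradient norm decays as $n^{-a}$, up to logarithms, with the following exponents $a$.

| | general $q\ge3$ | $q=3$ | $q=4$ | $q=10$ |
|---|---|---|---|---|
| Wasserstein bound | $2/q$ | $2/3$ | $1/2$ | $1/5$ |
| One pass with variance reduction | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| **Minimax rate** | $2(q+1)/(3q)$ | $8/9$ | $5/6$ | $11/15$ |

**Main contributions.**

- We characterize the minimax rate, up to logarithms, in terms of the sample size, the data dimension, both Lipschitz constants and the initial gap (Theorem 5).
- We give a variant of SGD with early stopping that attains this rate (Proposition 7 and Corollary 8).
- We prove the matching lower bound for algorithms that see the entire loss function of every sampled example (Proposition 9 and Corollary 10).
- We show that evaluating the loss at artificial examples gives a polynomial improvement over every such algorithm (Corollary 11).

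### 1.1 Related work

One pass of SGD attains the rate $n^{-1/2}$ (Ghadimi and Lan, 2013), and recursive variance reduction improves this to $n^{-2/3}$ (Fang et al., 2018; Cutkosky and Orabona, 2019). Uniform convergence of gradients gives rates of order $d/n$ (Mei et al., 2018).

Arjevani et al. (2023), building on Carmon et al. (2020), proved that the one-pass rates are optimal when one counts gradient queries. Those bounds do not limit what can be learned from $n$ examples that may be queried indefinitely. Foster et al. (2019) formalized that setting as the global oracle model, treated the convex case, and posed the nonconvex case as an open problem. Our lower bound is in their model.

Our algorithm uses the nearest training example as a control variate. For integrating one function against a known measure, this device is analyzed by Leluc et al. (2025). Here the measure is unknown and the integrands depend on earlier estimates, which is the subject of adaptive data analysis (Dwork et al., 2015; Bassily et al., 2016).

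Gribelyuk et al. (2026) recently showed that $\tilde O(\sqrt k/\alpha+1/\alpha^2)$ samples answer $k$ adaptive scalar queries to accuracy $\alpha$. They use differential privacy to show that accurate sample weights exist, and then learn those weights. Section 3 rests on the same principle, together with private multiplicative weights (Hardt and Rothblum, 2010) in the vector form of Ghazi et al. (2024). We include a direct proof of the mean-square statement that we need.

The lower bound uses the idea behind interactive fingerprinting, that accurate answers expose the examples used to compute them (Hardt and Ullman, 2014; Steinke and Ullman, 2015). Livni (2024) applied this idea to adaptively chosen gradient queries. In our setting there is no interaction. The argument must be built into one fixed smooth objective, and the algorithm can inspect each sampled loss everywhere.

## 2 PRELIMINARIES

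Let $f:[0,1]^q\times\mathbb R^d\to\mathbb R$ be continuous and differentiable in $x$. The first two assumptions are those of Flynn et al. (2020).

**Assumption 1.** $f$ is bounded below, and $\|\nabla_xf(y,x)-\nabla_xf(y,x')\|\le L\|x-x'\|$ for all $y,x,x'$.

**Assumption 2.** $\|\nabla_xf(y,x)-\nabla_xf(y',x)\|\le G\|y-y'\|$ for all $y,y',x$.

**Assumption 3.** $f_G(0)-\inf f_G\le\Delta$.

**Definition 4.** A *sample-based algorithm* receives independent $y_1,\dots,y_n\sim\mu$ together with the functions $f(y_1,\cdot),\dots,f(y_n,\cdot)$. It returns a point $\hat x$ that is a measurable function of these inputs and an independent random seed. The minimax risk is
$$\mathcal R_n=\sup_d\ \inf_{\text{algorithms}}\ \sup_{f,\mu}\ \mathbb E\|\nabla f_G(\hat x)\|^2,$$
where $(f,\mu)$ ranges over the pairs satisfying Assumptions 1–3.

This class contains SGD, decentralized SGD and SVRG, with any stopping rule and any split into training and validation sets. It also contains higher-order methods and exact empirical risk minimization.

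We assume throughout that $L\Delta\ge G^2/n$. Otherwise the initial point already satisfies $\|\nabla f_G(0)\|^2\le 2G^2/n$. Define
$$r=Gn^{-1/q},\qquad \epsilon_n=\frac{G^2}{n}+\min\left\{r^2,\ \left(\frac{L\Delta\,r}{n}\right)^{2/3}\right\}.\tag{1}$$
The letter $C$ denotes absolute constants, and $C_q$ denotes constants depending only on $q$. All results are for $n$ larger than an absolute constant.

**Theorem 5.** For every $q\ge1$,
$$\frac{\epsilon_n}{(\ln n)^{C}}\ \le\ \mathcal R_n\ \le\ C_q\,\epsilon_n\ln^2n .$$

The upper bound follows from Proposition 7, and the lower bound is Corollary 10.

We write $\nu(g)$ for the mean of $g$ under $\nu$. The coordinatewise product is $\odot$, the positive and negative parts of a vector are $v_+$ and $v_-$, and inequalities between vectors are coordinatewise.

## 3 REWEIGHTING

We first consider estimating the means of adaptively chosen functions on a finite set $\mathcal Y$, given $n$ samples from a distribution $\bar\mu$ on $\mathcal Y$.

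Algorithm 1 maintains a distribution $\nu_t$ on $\mathcal Y$ and a chain of reweighted samples. Each level learns from noisy comparisons with the next. Deeper levels are consulted through more noise and so are overfitted less.

For a horizon $k\ge n$, the parameters are
$$b=\left\lfloor \frac n{\log_2n}\right\rfloor,\quad J=\left\lfloor\log_2\frac{b}{120\ln b}\right\rfloor,\quad s_j^2=\frac{k}{b\,2^{J-j}},\quad \eta_0=\frac bk,\quad \eta_j=\frac{2^{J-j}}k\ \ (j\ge1).$$
Let $w(z)=\min\{2,(1+z)_+\}$.

> **Algorithm 1: Reweighting**
>
> 1. Form disjoint samples $S_1,\dots,S_J$ of size $b$. Set $\phi^j_1\equiv0$ on $\mathcal Y$ for $j<J$, and $\phi_t^J\equiv0$ for all $t$.
> 2. **for** $t=1,\dots,k$ **do**
> 3. &emsp;Publish $\nu_t\propto\exp(\phi^0_t)$ and receive $g_t:\mathcal Y\to\mathbb R^d$.
> 4. &emsp;Set $u^0_t=\nu_t(g_t)$ and $u^j_t=\frac1b\sum_{y\in S_j}w(\phi^j_t(y))\,g_t(y)$ for $1\le j\le J$.
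> 5. &emsp;For $0\le j<J$, draw $\zeta_t^j\sim N(0,I_d)$ and set $a^j_t=u^{j+1}_t-u^j_t+s_j\zeta^j_t$.
> 6. &emsp;For $0\le j<J$, set $\phi^j_{t+1}=\phi^j_t+\eta_j\langle a^j_t,g_t(\cdot)\rangle$.

**Proposition 6.** Suppose $\|g_t(y)\|\le1$ for all $t$ and $y$, and each $g_t$ is determined by $\nu_1,\dots,\nu_t$ and external randomness independent of the samples and the noise. Then
$$\frac1k\sum_{t=1}^k\mathbb E\|\nu_t(g_t)-\bar\mu(g_t)\|^2\le \frac{C\ln n\,(\ln n+\ln|\mathcal Y|)}{n}.$$

The bound involves neither $k$ nor $d$. The proof is in Appendix A.

## 4 REWEIGHTED SGD

Divide the data into five parts of size $n_1=\lfloor n/5\rfloor$: a training set $Y_T$, a weighting set $Y_W$, an initial batch $Y_0$, a stream $y_1,y_2,\dots$, and a validation set $Y_V$. Let $f_V$ be the average loss on $Y_V$.

Let $\pi(y)$ be a nearest point of $Y_T$ to $y$, and put
$$R(y,x)=\nabla_xf(y,x)-\nabla_xf(\pi(y),x).$$
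If $\bar\mu$ is the law of $\pi(y)$ for $y\sim\mu$, then
$$\nabla f_G(x)=\bar\mu\big(\nabla_xf(\cdot,x)\big)+\mu\big(R(\cdot,x)\big).\tag{2}$$
The first term is a mean over a finite set, so Algorithm 1 can track it. The second has an integrand of size about $r$. We track it in one pass with the recursive estimator of Cutkosky and Orabona (2019).

There are two parameter settings, both with step-size $\eta=\sqrt\kappa/(6L)$.

- If $q\ge3$ and $L\Delta\le nr^2$, take $k=n_1$ and $\kappa=\max\{1/k,\ (L\Delta/(nr^2))^{2/3}\}$.
- Otherwise take $k=\max\{n,\lceil nL\Delta/G^2\rceil\}$ and $\kappa=1$, and replace every $c_t$ below by zero.

> **Algorithm 2: Reweighted SGD with early stopping**
>
> 1. Set $x_1=0$ and $c_1=\frac1{n_1}\sum_{y\in Y_0}R(y,x_1)$. Fix $y_*\in Y_T$.
> 2. Start Algorithm 1 with $\mathcal Y=Y_T$ and the $n_1$ samples $\pi(y)$, $y\in Y_W$.
> 3. **for** $t=1,\dots,k$ **do**
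> 4. &emsp;**if** $\|\nabla f_V(x_t)\|^2\le\epsilon$ **then return** $x_t$.
> 5. &emsp;If $t\ge2$, set $c_t=R(y_t,x_t)+(1-\kappa)\big(c_{t-1}-R(y_t,x_{t-1})\big)$.
> 6. &emsp;Set $v_t=\nu_t(\nabla_xf(\cdot,x_t))+c_t$ and $x_{t+1}=x_t-\eta v_t$.
> 7. &emsp;Send $g_t=\big(\nabla_xf(\cdot,x_t)-\nabla_xf(y_*,x_t)\big)/(G\sqrt q)$ to Algorithm 1.
> 8. **return** the $x_t$, $t\le k$, with the smallest $\|\nabla f_V(x_t)\|$.

**Proposition 7.** Let Assumptions 1–3 hold, and let $x_1,\dots,x_k$ be the iterates obtained when Line 4 is omitted. Then
$$\frac1k\sum_{t=1}^k\mathbb E\|\nabla f_G(x_t)\|^2\le C_q\left(\epsilon_n+\frac{G^2\ln^2n}n\right).$$

Returning a uniformly random iterate proves the upper bound of Theorem 5. Early stopping gives nearly the same guarantee.

**Corollary 8.** For any $\epsilon\ge0$, Algorithm 2 makes $O(nk)$ gradient evaluations, and its output satisfies
$$\mathbb E\|\nabla f_G(\hat x)\|^2\le3\epsilon+C_q\left(\epsilon_n+\frac{G^2(\ln^2n+\ln k)}n\right).$$

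For fixed $L,G,\Delta$, the cost is $O(n^2)$ gradient evaluations. Both results are proved in Appendix B.

## 5 LOWER BOUND

To match the upper bound, we place the support of $\mu$ on a grid of spacing about $n^{-1/q}$. This imposes two requirements on a hard instance. Its population can be only slightly larger than the sample. Also, the smoothness and the differences between gradients must be bounded for every example at every point. It is convenient to state the result for maximization.

**Proposition 9.** Let $\Lambda=(\ln n)^C$ for a suitable $C$, and let $1\le s\le\sqrt n$. There are integers $d$ and $N\in[n,n\Lambda]$, and random functions $H_1,\dots,H_N:\mathbb R^d\to\mathbb R$ with average $\bar H$, such that almost surely:

- (a) each $H_i$ is bounded above and $\nabla H_i$ is $\Lambda s$-Lipschitz;
- (b) $\|\nabla H_i-\nabla H_j\|\le\Lambda s$ everywhere, for all $i,j$;
- (c) $\sup\bar H-\bar H(0)\le\Lambda n/s^2$.

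Furthermore, fix any $S\subseteq\{1,\dots,N\}$ with $|S|\le n$. Every point $\hat w$ computed from $(H_i)_{i\in S}$ and an independent seed satisfies
$$\mathbb P\big(\|\nabla\bar H(\hat w)\|\ge1/\Lambda\big)\ge1/2 .$$

*Proof sketch.* Each node of a tree carries a hidden vector, and each example holds a noisy copy of it. To move to a child, one must name a sign vector correlated with the hidden vector and state the correlation precisely. An example reveals nothing below that child unless its own copy agrees with the stated value.

The posterior mean shrinks the sample mean toward zero. A correct statement must therefore disagree with about $s^2$ of the observed examples, and $n$ examples last for only about $n/s^2$ levels.

We then build an objective whose approximate stationary points all put weight on correct leaves. The main difficulty is to convert an approximate vector into a discrete child with bounded smoothness and without creating other stationary points. This is done by merging blocks of signs in logarithmically many stages. Appendix C contains the complete proof. ∎

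Rescaling these functions and interpolating between the grid points gives the following.

**Corollary 10.** For every $q\ge1$, $\ \mathcal R_n\ge\epsilon_n/(\ln n)^C$.

## 6 GENERALIZATION PROPERTIES

Let $q\ge3$. Up to logarithms, Theorem 5 has three regimes.

| Range of $L\Delta/G^2$ | Minimax risk |
|---|---|
| from $n^{-1}$ to $n^{1/q-1/2}$ | $G^2/n$ |
| from $n^{1/q-1/2}$ to $n^{1-2/q}$ | $(L\Delta G)^{2/3}\,n^{-2(q+1)/(3q)}$ |
| above $n^{1-2/q}$ | $G^2n^{-2/q}$ |

Thus the Wasserstein argument is optimal among guarantees that do not involve $L\Delta$, and polynomially suboptimal when $L\Delta$ is fixed. The generalization corollary of Flynn et al. (2020) is printed with the exponent $3/q$, in our notation. The last row shows that it should be read as $2/q$.

Definition 4 restricts the algorithm to the losses of sampled examples, and this restriction matters.

**Corollary 11.** If $\nabla_xf(y,x)$ may be evaluated at arbitrary $y\in[0,1]^q$, the risk $C_qG^2\ln^2n/n$ is attainable. For $q\ge3$ and fixed $L,G,\Delta$, this is polynomially smaller than $\mathcal R_n$.

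## 7 DISCUSSION

We have found the minimax rate for making the test gradient small under Lipschitz dependence on the data. The rate reflects a split at the spacing $n^{-1/q}$ of the sample. Variation of the loss at coarser scales can be learned at the parametric rate by reweighting. At finer scales, reusing the data gains at most logarithmic factors over a single pass.

Several questions remain. The bounds match only up to logarithms and constants depending on $q$. The hard instance has exponentially many parameters, so the joint dependence on $q$ and $d$ is not settled here. We also do not know whether the rate is attainable with a nearly linear number of gradient evaluations.

---

# Appendix

Notation introduced in one appendix is local to it.

## A Analysis of reweighting

### Proof of Proposition 6

Let $e^j_t=u^j_t-\bar\mu(g_t)$ and $\delta^j_t=u^{j+1}_t-u^j_t$. Define
$$E_j=\frac1k\sum_t\mathbb E\|e^j_t\|^2,\qquad D_j^2=\frac1k\sum_t\mathbb E\|\delta^j_t\|^2 .$$
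We must bound $E_0$.

**Comparing consecutive levels.** Let $\Psi(z)=\max_{0\le\omega\le2}\{\omega z-(\omega-1)^2/2\}$. Then $\Psi(0)=0$, and $\Psi'=w$ is 1-Lipschitz. Define the potentials
$$\Phi^0_t=\bar\mu(\phi^0_t)-\ln\nu_1(e^{\phi^0_t}),\qquad \Phi^j_t=\bar\mu(\phi^j_t)-\frac1b\sum_{y\in S_j}\Psi(\phi^j_t(y))\quad(1\le j<J).$$
They vanish at $t=1$. Averaging over $\zeta^j_t$ gives
$$\mathbb E_\zeta[\Phi^j_{t+1}-\Phi^j_t]\ge-\eta_j\langle\delta^j_t,e^j_t\rangle-\tfrac12\eta_j^2\big(\|\delta^j_t\|^2+s_j^2\big).$$
For $j\ge1$ this follows from the smoothness of $\Psi$. For $j=0$, Jensen's inequality and Hoeffding's lemma give
$$\mathbb E_\zeta\ln\nu_t\big(e^{\eta_0\langle a_t^0,g_t\rangle}\big)\le\tfrac12\eta_0^2s_0^2+\eta_0\langle\delta^0_t,u^0_t\rangle+\tfrac12\eta_0^2\|\delta^0_t\|^2,$$
which is the same inequality.

As in the analysis of least mean squares (Hassibi et al., 1996), we use
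$$-2\langle\delta^j_t,e^j_t\rangle=\|e^j_t\|^2-\|e^{j+1}_t\|^2+\|\delta^j_t\|^2 .$$
Summing over $t$ yields
$$E_j+(1-\eta_j)D_j^2\le E_{j+1}+\frac{2\,\mathbb E\Phi^j_{k+1}}{k\eta_j}+\eta_js_j^2.\tag{3}$$
Since $\nu_1$ is uniform, $\Phi^0_t\le\ln|\mathcal Y|$. Also $\eta_0\le1$ and $\eta_0s_0^2=2^{-J}\le240\ln b/b$. Hence
$$E_0\le E_1+(2\ln|\mathcal Y|+240\ln b)/b.\tag{4}$$

**Replacing one sample.** Fix a sample $y$ in $S_j$, $j\ge1$, and let $y'\sim\bar\mu$ be independent of everything. Condition on the other samples and the external randomness. Let $p(a\mid y)$ be the joint density of all the messages $a=(a^i_t)$, and put $Z=p(a\mid y')/p(a\mid y)$. Exchanging the names of $y$ and $y'$ shows that
$$\mathbb E\,F(y',a)=\mathbb E\,[Z\,F(y,a)]\tag{5}$$
for any integrable $F$, which may also depend on the conditioned variables.

The past messages determine $g_t$ and all $\phi^i_t$. With these fixed, replacing $y$ by $y'$ changes only $u^j_t$, by at most $4/b$. This shifts only the means of $a^{j-1}_t$ and, if $j<J$, of $a^j_t$. Applying the Gaussian moment formula one step at a time gives, for $p\ge1$,
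$$\mathbb EZ^p\le e^{p(p-1)\rho_j/2},\qquad \rho_j=\frac{48\cdot2^{J-j}}b\le\frac1{5\ln b}.$$
Taking $p=2$, and then $p=(\ln2)/\rho_j$, we obtain
$$\mathbb E(Z-1)^2\le2\rho_j,\qquad \mathbb E(Z-2)_+^2\le2^{2-p}\,\mathbb EZ^p\le4/b.\tag{6}$$

**The intermediate levels.** Let $1\le j<J$ and $\phi=\phi^j_{k+1}$. Choosing $\omega=\min\{Z,2\}$ in the definition of $\Psi$, and using (5),
$$\mathbb E[\bar\mu(\phi)-\Psi(\phi(y))]=\mathbb E[Z\phi(y)-\Psi(\phi(y))]\le\tfrac12\mathbb E(Z-1)^2+\mathbb E[(Z-2)_+|\phi(y)|].$$
Splitting $\phi(y)$ into its drift and martingale parts gives
$$(\mathbb E\phi(y)^2)^{1/2}\le k\eta_jD_j+\eta_js_j\sqrt k .$$
By (6) and Cauchy–Schwarz, averaged over the samples in $S_j$,
$$\frac{2\,\mathbb E\Phi^j_{k+1}}{k\eta_j}\le\frac{96}b+\frac{4D_j}{\sqrt b}+\frac4b\le\frac{108}b+\frac{D_j^2}2.$$
Since $\eta_j\le1/2$ and $\eta_js_j^2=1/b$, inequality (3) gives $E_j\le E_{j+1}+109/b$.

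**The last level.** Fix $t$, write $e=e^J_t$, and let $y$ be a sample in $S_J$. Replacing $y$ by $y'$ with the messages fixed changes $e$ by at most $2/b$. By (5) and (6),
$$\mathbb E\langle g_t(y)-g_t(y'),e\rangle\le\mathbb E[(1-Z)\langle g_t(y),e\rangle]+2/b\le\sqrt{2\rho_J\,\mathbb E\|e\|^2}+2/b .$$
The left side, averaged over the samples in $S_J$, equals $\mathbb E\|e\|^2$. Therefore $E_J\le2\rho_J+4/b=100/b$.

It follows that $E_1\le109J/b$, and (4) completes the proof. ∎

## B Analysis of reweighted SGD

### Proof of Proposition 7

Let $V=G^2\,\mathbb E[\|y-\pi(y)\|^2\mid Y_T]$ for a fresh $y\sim\mu$. For $u\le\sqrt q$, partition the cube into at most $C_qu^{-q}$ cells of diameter at most $u$, with masses $p_i$. Then
$$\mathbb P(\|y-\pi(y)\|>u)\le\sum_ip_i(1-p_i)^{n_1}\le C_qu^{-q}/n .$$
Integrating gives $\mathbb EV\le C_qr^2$ for $q\ge3$, and $\mathbb EV\le CG^2\ln n/n$ for $q\le2$. By Assumption 2, $\mu(\|R(\cdot,x)\|^2)\le V$ for every $x$.

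Now condition on $Y_T$, and let an overline denote the expected average over $t\le k$. By (2), $v_t-\nabla f_G(x_t)=e_t+\varepsilon_t$, where
$$e_t=G\sqrt q\,\big(\nu_t(g_t)-\bar\mu(g_t)\big),\qquad\varepsilon_t=c_t-\mu(R(\cdot,x_t)).$$
Proposition 6 applies, with $Y_0$ and the stream as external randomness. It gives $\overline{\|e\|^2}\le C_qG^2\ln^2n/n$.

Smoothness of $f_G$ implies
$$f_G(x_{t+1})\le f_G(x_t)-\frac\eta2\Big(\|\nabla f_G(x_t)\|^2+(1-L\eta)\|v_t\|^2-\|v_t-\nabla f_G(x_t)\|^2\Big).$$
Since $L\eta\le1/6$, summing gives
$$\overline{\|\nabla f_G\|^2}\le\frac{12L\Delta}{\sqrt\kappa\,k}+2\,\overline{\|e\|^2}+2\,\overline{\|\varepsilon\|^2}-\frac56\,\overline{\|v\|^2}.\tag{7}$$

In the second parameter setting, $\|\varepsilon_t\|^2\le V$ and the first term of (7) is at most $12G^2/n$. Either $q\le2$ or the minimum in (1) equals $r^2$, so the claim follows.

In the first setting, $\varepsilon_t-(1-\kappa)\varepsilon_{t-1}$ is the conditionally centered version of
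$$\kappa R(y_t,x_t)+(1-\kappa)\big(R(y_t,x_t)-R(y_t,x_{t-1})\big).$$
Here $y_t$ is independent of $(x_t,x_{t-1},\varepsilon_{t-1})$, and $R$ is $2L$-Lipschitz in $x$. Hence
$$\mathbb E\|\varepsilon_t\|^2\le(1-\kappa)\mathbb E\|\varepsilon_{t-1}\|^2+2\kappa^2V+8L^2\eta^2\,\mathbb E\|v_{t-1}\|^2 .$$
Summing, with $\mathbb E\|\varepsilon_1\|^2\le V/k$,
$$\overline{\|\varepsilon\|^2}\le\frac V{\kappa k^2}+2\kappa V+\frac29\,\overline{\|v\|^2}.$$
When this is substituted into (7), the total coefficient of $\overline{\|v\|^2}$ is negative. After averaging over $Y_T$, the bound is
$$C_q\left(\frac{L\Delta}{\sqrt\kappa\,n}+\kappa r^2+\frac{r^2}{\kappa n^2}+\frac{G^2\ln^2n}n\right).$$
By the choice of $\kappa$, the first three terms are $O\big((L\Delta r/n)^{2/3}+r^2/n\big)=O(\epsilon_n)$. ∎

### Proof of Corollary 8

Continue the iteration to time $k$ regardless of stopping. These iterates are independent of $Y_V$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives
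$$\mathbb P\big(\|\nabla f_V(x_t)-\nabla f_G(x_t)\|\ge u\big)\le2e^{-n_1u^2/(2qG^2)} .$$
So the maximum $W$ of these $k$ deviations satisfies $\mathbb EW^2\le C_qG^2\ln k/n$. Whichever line returns the output,
$$\|\nabla f_G(\hat x)\|\le\sqrt\epsilon+\min_t\|\nabla f_G(x_t)\|+2W .$$
Square this and apply Proposition 7. Each iteration evaluates $O(n)$ gradients. ∎

### Proof of Corollary 11

Use the second parameter setting, with $Y_T$ replaced by a grid of spacing $n^{-1/2}$. Then $V\le qG^2/n$ and $\ln|\mathcal Y|\le C_q\ln n$. Inequality (7) gives the stated risk for a random iterate. The comparison with $\mathcal R_n$ follows from Corollary 10. ∎

## C Analysis of the lower bound

Fix $n$ and $1\le s\le\sqrt n$. Let $M=2^m$ be the least power of two that is at least $n^{100}$, and put
$$K=\lfloor25n/s^2\rfloor+1,\quad T=3K,\quad\delta=n^{-2},\quad\lambda=\ln^2n,\quad\gamma=(\ln n)^{-C_0},\quad N=\lceil n\gamma^{-12}\rceil .$$
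The notation $\tilde O(\cdot)$ hides powers of $\ln n$ whose exponents **do not depend on $C_0$**. We choose the constant $C_0$ last, large enough that each of the finitely many terms $\tilde O(\gamma)$ below tends to zero.

### C.1 A random tree

Let $\theta,\xi^1,\dots,\xi^N$ be independent $N(0,I_M/(4M))$ vectors, with joint law $\mathbb Q$. Put $z^0=\theta$ and $z^i=\theta+s\xi^i$. With probability tending to one,
$$\|\theta\|\le0.6,\qquad\|\theta\|_1\ge0.38\sqrt M,\qquad\big\|[\xi^1\cdots\xi^N]\big\|_{\rm op}\le1.\tag{8}$$
The first two bounds follow from the law of large numbers. For the third, the Gram matrix of the $\xi^i$ differs from $I/4$ by $O(N^2/M)$ in expected squared Frobenius norm.

We need (8) at exponentially many nodes. The next lemma enforces it while keeping control of conditional probabilities.

**Lemma 12.** There is a law $\tilde{\mathbb Q}$ under which (8) holds almost surely, with the following property. For every $A\subseteq\{1,\dots,N\}$, for $\mathcal H=\sigma(z^i:i\in A)$ or $\mathcal H=\sigma(\theta,z^i:i\in A)$, and for every event $F$,
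$$\tilde{\mathbb Q}(F\mid\mathcal H)\le2^{N+3}\,\mathbb Q(F\mid\mathcal H)\qquad\tilde{\mathbb Q}\text{-a.s.}$$

*Proof.* Let $\mathcal T_0$ be the event (8). Define
$$B_j^{\mathcal H}=\{\mathbb Q(\mathcal T_j\mid\mathcal H)<2^{-N-3}\},\qquad\mathcal T_{j+1}=\mathcal T_j\setminus\bigcup_{\mathcal H}B^{\mathcal H}_j .$$
The sets $B^{\mathcal H}_j$ increase with $j$; put $B_{-1}^{\mathcal H}=\emptyset$. The mass removed on account of $\mathcal H$ at step $j$ is at most $2^{-N-3}\mathbb Q(B^{\mathcal H}_j\setminus B^{\mathcal H}_{j-1})$. There are $2^{N+1}$ choices of $\mathcal H$, so at most $1/4$ is removed in total.

Thus $\mathcal T=\bigcap_j\mathcal T_j$ has positive probability, and $\mathbb Q(\mathcal T\mid\mathcal H)\ge2^{-N-3}$ almost surely on $\mathcal T$. Take $\tilde{\mathbb Q}=\mathbb Q(\cdot\mid\mathcal T)$. ∎

Consider the tree of depth $K$ in which the children of a non-leaf node $h$ are the triples $(h,\omega,\ell)$, with $\omega\in\{\pm1\}^M$ and $\ell\in\delta\mathbb Z\cap[1/4,1]$. Write $\bar\omega=\omega/\sqrt M$. Give each non-leaf node an independent tuple $(\theta_h,z_h^1,\dots,z^N_h)$ with law $\tilde{\mathbb Q}$.

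For $0\le i\le N$, the *deviation* of $i$ on the edge from $h$ to $(h,\omega,\ell)$ is $|\langle\bar\omega,z^i_h\rangle-\ell|$. Say that $i$ *accepts* a node if every deviation on the path from the root to that node is less than $2\delta$. Define the *score*
$$D^i_h=\sum_{\text{edges on the path to }h}\Big[3-(T+1)\big(\text{deviation}/\delta-1\big)_+\Big].$$
The root has score $0$, all scores are at most $T$, and $D^i_h\le-1$ unless $i$ accepts $h$.

Fix $S$ with $|S|\le n$, and let $A(h)$ be the set of $i\in S$ that accept $h$. Let $\mathcal F$ be generated by the sets $A(h)$ and the vectors $z^i_h$ with $i\in A(h)$. Let $\mathcal G\supseteq\mathcal F$ be generated by all $\theta_h$ and all $z^i_h$ with $i\in S$.

**Lemma 13.**

- (a) For every leaf $h$, $\ \mathbb P(0\text{ accepts }h\mid\mathcal F)\le e^{-n}$.
- (b) For every node $h$ and every $i\notin S$, $\ \mathbb P(|D^i_h-D^0_h|>n^{-35}\mid\mathcal G)\le e^{-n}$.

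*Proof.* (a) Reveal the data generating $\mathcal F$ one depth at a time. The set $A(h)$ is determined by what was revealed at the proper ancestors of $h$. So, given $\mathcal F$, the tuple at $h$ has law $\tilde{\mathbb Q}$ conditioned on $(z^i_h)_{i\in A(h)}$.

Under $\mathbb Q$, the corresponding conditional law of $\theta_h$ is Gaussian, with covariance at most $I/(4M)$ and mean
$$\hat\theta_h=\frac{\sum_{i\in A(h)}z^i_h}{|A(h)|+s^2}.$$
By Lemma 12, outside an event of conditional probability at most $K2^{N+4}e^{-2M\delta^2}\le e^{-n}$, every edge $(h,\omega,\ell)$ on the path to the given leaf satisfies $|\langle\bar\omega,\theta_h-\hat\theta_h\rangle|\le\delta$.

Suppose this holds and $0$ accepts the leaf. On each edge of the path,
$$\sum_{i\in A(h)}\langle\bar\omega,z^i_h-\theta_h\rangle=s^2\langle\bar\omega,\theta_h\rangle+(|A(h)|+s^2)\langle\bar\omega,\hat\theta_h-\theta_h\rangle\ge\frac{s^2}4-4n\delta .$$
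An index that also accepts the child contributes at most $4\delta$ to this sum. The set $A^*$ of the other indices therefore contributes at least $s^2/4-8n\delta\ge s^2/5$. By (8) it contributes at most $s\sqrt{|A^*|}$.

So each edge removes at least $s^2/25$ indices from $A(h)$. This is impossible, since $Ks^2/25>n$.

(b) Under $\mathbb Q$, the variable $\langle\bar\omega,z^i-\theta\rangle$ is centered Gaussian with variance at most $n^{-99}$, and is independent of $\theta$ and $(z^j)_{j\in S}$. By Lemma 12 and a union bound, with conditional probability at least $1-e^{-n}$ its absolute value is at most $n^{-40}$ on every edge of the path. In that case $|D^i_h-D^0_h|\le K(T+1)\delta^{-1}n^{-40}\le n^{-35}$. ∎

### C.2 Converting a vector into signs

Let $\vartheta$ be a smooth concave function on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. On any Euclidean space, put $\mathrm{sat}(v)=\vartheta(\|v\|)v/\|v\|$. This map is bounded by $2$, is 1-Lipschitz, and is the identity on the unit ball. Its derivatives satisfy
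$$\|D^j\mathrm{sat}(v)\|\le C(1+\|v\|)^{-j},\qquad j=1,2.\tag{9}$$

**Lemma 14.** There is a deterministic function $\psi(\alpha,u,X,o)$ with the following properties. Here $\alpha\in\mathbb R$, $u\in\mathbb R^M$, $o\in\mathbb R^{\{\pm1\}^M}$, and $X$ lies in a Euclidean space.

- (a) $\nabla\psi$ is $\tilde O(1)$-Lipschitz, $\|\nabla\psi\|=\tilde O(|\alpha|)$, and $|\psi|+|\langle X,\nabla_X\psi\rangle|=\tilde O(\alpha^2)$.
- (b) Let $\theta$ satisfy the first two bounds in (8), and let $\alpha>0$ and $X,o\ge0$. Suppose each of
$$\|u-\alpha\theta\|,\qquad\|(\nabla_X\psi)_+\|,\qquad\|o\|,\qquad n^{-5}\|X\|$$
is at most $10^{-3}\alpha$. Then $\nabla_o\psi\ge0$, and its restriction to $\{\omega:\langle\bar\omega,\theta\rangle\ge0.3\}$ has norm at least $\alpha/2$.

*Proof.* **Construction.** A *block* is a dyadic subinterval $B$ of $[M]=\{1,\dots,M\}$. If $|B|\ge2$, its halves are $B_1$ and $B_2$. Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-0.01]$ and $0$ on $[0,\infty)$. Let $E=10^5m$. For $\omega\in\{\pm1\}^B$ define
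$$\mathrm{err}_B(\omega)=\frac E{|B|}\sum_{c\in B}\varphi\big(\sqrt M\,\omega_cu_c\big)\in[0,E].$$

The variable $X$ consists of vectors $X^{B,e}\in\mathbb R^{\{\pm1\}^B}$, for $|B|\ge2$ and $e=0,\dots,E$. Write $X^B=(X^{B,e})_e$, and put
$$\chi^{B,e}(\omega)=\frac1{1+\exp(\lambda(\mathrm{err}_B(\omega)-e))},\qquad Y^{B,e}=\sqrt{M/|B|}\;\chi^{B,e}\odot X^{B,e}.$$
For singletons let $\Xi^B=(1,1)$. For other blocks let $\Xi^B$ be a fixed standard basis vector plus $\sum_e\mathrm{sat}(Y^{B,e})$. Finally, define
$$A(u,X,o)=\sum_{|B|\ge2}\frac{|B|}M\big\langle\Xi^B,\Xi^{B_1}\otimes\Xi^{B_2}\big\rangle+\big\langle\mathrm{sat}(o),\Xi^{[M]}\big\rangle,$$
and $\psi=\alpha^2A(u/\alpha,X/\alpha,o/\alpha)$, with $\psi=0$ when $\alpha=0$.

**Proof of (a).** By homogeneity it suffices to bound derivatives at $\alpha=1$. Differentiate along a line with unit direction $(\dot\alpha,\dot u,\dot X,\dot o)$, evaluating all the objects above at $(u,X,o)/\alpha$. Set
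$$d_B=|\dot\alpha|+\sqrt{M/|B|}\,\big(\|\dot u_B\|+\|\dot X^B\|\big).$$

Let $j\in\{1,2\}$. Since $\varphi'$ has compact support, the $j$th derivative of the $c$th summand in $\mathrm{err}_B$ is $O((|\dot\alpha|+\sqrt M|\dot u_c|)^j)$. So the $j$th derivative of $\mathrm{err}_B(\omega)$ is $\tilde O(d_B^j)$.

The first two derivatives of the logistic function are bounded in absolute value by the function itself. Hence the $j$th derivative of $\chi^{B,e}(\omega)$ is $\tilde O(d_B^j)\chi^{B,e}(\omega)$, and that of $Y^{B,e}$ has norm $\tilde O(d_B^j)(1+\|Y^{B,e}\|)$. By (9), the $j$th derivative of $\Xi^B$ is $\tilde O(d_B^j)$. In the same way, that of $\mathrm{sat}(o/\alpha)$ is $O(1)$.

We also have $\|\Xi^B\|=\tilde O(1)$ and $\sum_B\frac{|B|}M(1+d_B^2)=O(m)$. Thus $\psi$ and its first two derivatives are $\tilde O(1)$ at $\alpha=1$. Along the direction $X$ itself, the derivative of $Y^{B,e}$ is $Y^{B,e}$, so (9) also bounds $\langle X,\nabla_X\psi\rangle$.

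Homogeneity gives the stated bounds for $\alpha\ne0$. They show that $\psi$ is continuously differentiable with zero gradient on $\{\alpha=0\}$. Its gradient is Lipschitz on each closed half-space, and hence everywhere.

**Proof of (b).** We may take $\alpha=1$. Every $\Xi^B$ is nonnegative. Let $e(B)$ be the least integer $e\ge0$ such that $\Xi^B$ has norm at least $1/2$ on $\{\mathrm{err}_B\le e\}$. The basis vector ensures $e(B)\le E$. For a singleton, $e(B)=0$, because one of the two signs has $\omega_cu_c\ge0$.

Call a block with $|B|\ge2$ *bad* if $\|(\nabla_{X^B}A)_+\|\ge\frac18\sqrt{|B|/M}$. By hypothesis,
$$\sum_{B\text{ bad}}|B|/M\le64\cdot10^{-6}.$$

Suppose $B$ is not bad, and let $e=\lceil(e(B_1)+e(B_2))/2\rceil$. If $\|Y^{B,e}\|<1$, then $\mathrm{sat}$ is locally the identity. All factors multiplying $\Xi^B$ in $A$ are nonnegative, so
$$\nabla_{X^{B,e}}A\ \ge\ \sqrt{|B|/M}\ \chi^{B,e}\odot(\Xi^{B_1}\otimes\Xi^{B_2}).$$
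On $\{\mathrm{err}_B\le e\}$, the tensor product has norm at least $1/4$ and $\chi^{B,e}\ge1/2$. This would make $B$ bad. Hence $\|Y^{B,e}\|\ge1$.

The part of $Y^{B,e}$ on $\{\mathrm{err}_B>e+1\}$ has norm at most $\exp(-\lambda)\sqrt M\,n^5\le1/2$. It follows that $e(B)\le e+1$. For every block with $|B|\ge2$ we therefore have
$$e(B)\le\tfrac12\big(e(B_1)+e(B_2)\big)+\tfrac32+E\cdot1_{B\text{ bad}} .$$
Multiplying by $|B|/M$ and summing gives $e([M])\le\frac32m+64\cdot10^{-6}E\le10^{-4}E$.

If $\mathrm{err}_{[M]}(\omega)\le10^{-4}E$, at most $10^{-4}M$ coordinates have $\sqrt M\omega_cu_c\le-0.01$. By Cauchy–Schwarz,
$$\langle\bar\omega,u\rangle\ge\|u\|_1/\sqrt M-0.02-0.02\|u\| .$$
Since $\|u-\theta\|\le10^{-3}$, this gives $\langle\bar\omega,\theta\rangle\ge0.3$. Finally, $\|o\|<1$ implies $\nabla_oA=\Xi^{[M]}$. ∎

### C.3 The objective

The parameter is $w=(x,U,X)$. It has a scalar $x_h$ for each non-root node, and vectors $U_h\in\mathbb R^M$ and $X_h$ for each non-leaf node. We extend $x$ by the constant $x_{\rm root}=1$ when forming the vectors $g^t$ below.

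Fix $i\in\{0,\dots,N\}$. For integers $-1\le t\le T+1$ define
$$a^t_h=\min\{1,(D^i_h-t)_+\},\qquad g^t=a^t\odot x,\qquad Q_t=\sqrt{1+\|g^t\|^2}.$$
The weights vanish on nodes that $i$ does not accept, and $a^{t+1}\le a^t\odot a^t$. With sums over $0\le t\le T$, let
$$P=-\frac1\lambda\ln\sum_te^{-\lambda(t+Q_t)},\qquad p_t=e^{-\lambda(t+Q_t-P)},$$
$$\alpha=\sum_tp_t\frac{g^{t-1}}{Q_{t-1}},\qquad\beta=\sum_tp_t\frac{g^{t+1}}{Q_{t+1}},\qquad o_h(\omega)=\sum_\ell\beta_{(h,\omega,\ell)} .$$
Here $P$ is a soft minimum that measures progress down the tree, and $(p_t)$ is a probability vector. With $h$ ranging over the non-leaf nodes, put
$$\Theta_i=P+\gamma^2\big\langle\mathrm{sat}(U),(\alpha_h\theta_h)_h\big\rangle+\gamma^3\sum_h\psi(\alpha_h,U_h,X_h,o_h),$$
$$Z_i=\gamma^2\big\langle\mathrm{sat}(U),(\alpha_h(z^i_h-\theta_h))_h\big\rangle,$$
$$\Pi=\tfrac12\gamma^2\|U\|^2+\tfrac12\gamma^{-6}\|(x,X)_-\|^2+\tfrac12n^{-4}\|(x,X)\|^2,$$
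and define
$$H_i=\Theta_i+Z_i-\Pi .$$
The explicit occurrences of $\theta_h$ cancel in $\Theta_i+Z_i$. Thus $H_i$ is determined by the vectors $z^i_h$ at nodes that $i$ accepts. In particular, $(H_i)_{i\in S}$ is $\mathcal F$-measurable. The function $H_0=\Theta_0-\Pi$ is used only in the analysis.

**Lemma 15.**

- (a) $|\Theta_i|\le T+2$. The gradient of $\Theta_i$ has norm $\tilde O(1)$ and is $\tilde O(1)$-Lipschitz. Also $|\langle(x,X),\nabla_{x,X}\Theta_i\rangle|=\tilde O(n)$.
- (b) $Z_i$ and its first two derivatives are $\tilde O(s)$. The average $\frac1N\sum_{i=1}^NZ_i$ and its gradient are $\tilde O(\gamma^6)$ everywhere.

*Proof.* Along a unit direction, $Q_t$ and $g^t/Q_t$ have bounded first and second derivatives. Those of $p_t$ are therefore $\tilde O(p_t)$. So $P$, $\alpha$ and $\beta$ have first and second derivatives $\tilde O(1)$. Moreover $\|\alpha\|,\|\beta\|\le1$ and $0\le P\le T+1$.

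For each $(h,\omega)$, at most four labels $\ell$ give an accepted child. Hence the map $\beta\mapsto o$ has norm at most $2$ on vectors supported on accepted nodes. Lemma 14(a) and the chain rule now give the first two statements of (a). They also give the bound on each $Z_i$, since $\|z^i_h-\theta_h\|\le s$.

Along the direction $x$ itself, $Q_t$ has derivative at most $Q_t$, and $g^t/Q_t$ has derivative $O(1)$. Also
$$\sum_tp_tQ_t\le P+\lambda^{-1}\ln(T+1)\le T+2 .$$
So $P$, $\alpha$ and $\beta$ have derivatives $\tilde O(n)$ in this direction. Together with Lemma 14(a), this proves the last statement of (a).

For any vectors $V=(V_h)$ and $c^i=(c^i_h)$, the operator norm bound in (8) gives
$$\Big|\frac1N\sum_i\sum_hc^i_h\langle V_h,z^i_h-\theta_h\rangle\Big|\le\frac s{\sqrt N}\,\|V\|\max_i\|c^i\|.$$
The average of the $Z_i$ has this form, and each of its directional derivatives is a sum of two such expressions. Since $s/\sqrt N\le\gamma^6$, (b) follows. ∎

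**Lemma 16.** If $\|\nabla H_0(w)\|\le\gamma^5$, then the restriction of $x$ to the leaves accepted by $0$ has norm greater than $1/20$.

*Proof.* All quantities refer to $i=0$. Suppose that this norm is at most $1/20$.

**Step 1: reduction to nonnegative coordinates.** Write $\mathbf v=(x,X)$. Then
$$\nabla_{\mathbf v}H_0=\nabla_{\mathbf v}\Theta_0+(\gamma^{-6}+n^{-4})\mathbf v_--n^{-4}\mathbf v_+ .$$
Restricting to the negative coordinates shows that $\|\mathbf v_-\|=\tilde O(\gamma^6)$. Replacing $\mathbf v$ by $\mathbf v_+$ therefore changes $\nabla\Theta_0$ by at most $\gamma^5$. From now on, evaluate everything at this new point, where $x,X\ge0$.

Taking the inner product of the display with $\mathbf v_+$ and using Lemma 15(a),
$$n^{-4}\|\mathbf v_+\|^2\le\tilde O(n)+2\gamma^5\|\mathbf v_+\| .$$
Hence $n^{-4}\|\mathbf v_+\|\le3\gamma^5$, and
$$\|(\nabla_{x,X}\Theta_0)_+\|\le5\gamma^5,\qquad\|\nabla_U\Theta_0-\gamma^2U\|\le2\gamma^5,\qquad\|X\|\le n^4.\tag{10}$$

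The second inequality gives $\|U\|\le0.6+\tilde O(\gamma)<1$. So $\mathrm{sat}$ is the identity near $U$, and by Lemma 14(a) there are $\varrho_h\ge0$ with
$$\|U_h-\alpha_h\theta_h\|\le\tilde O(\gamma)\alpha_h+\varrho_h,\qquad\|\varrho\|\le2\gamma^3.\tag{11}$$
Also,
$$\nabla P=\sum_tp_t\,a^t\odot a^t\odot x/Q_t\ \ge0,$$
and $\nabla_x\Theta_0-\nabla P$ has norm $\tilde O(\gamma^2)$. By (10), $\|\nabla P\|=\tilde O(\gamma^2)$.

**Step 2: locating the frontier.** Call $t\in\{0,\dots,T\}$ *active* if $t+Q_t$ is within $1/2$ of its minimum over $t$. The inactive indices have total weight at most $(T+1)e^{-\lambda/2}\le1/n$.

Comparing an active $t$ with its neighbors gives
$$Q_t\le Q_{t+1}+\tfrac32\le\tfrac52Q_{t+1},\qquad\|g^{t-1}\|\ge1 .$$
At the endpoints these hold because $Q_T=Q_{T+1}=1$ and $g^{-1}_{\rm root}=1$. Since $a^{t+1}\le a^t\odot a^t$, we obtain
$$\|\beta\|\le\tfrac52\|\nabla P\|+1/n=\tilde O(\gamma^2).$$

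Group the active indices with $Q_{t+1}\ge2$ by the dyadic interval containing $Q_{t+1}$. There are $O(\ln n)$ groups, since $Q_{t+1}\le Q_t\le T+2$. For $t\le t'$ in one group,
$$\frac{\langle g^{t+1},g^{t'+1}\rangle}{Q_{t+1}Q_{t'+1}}\ge\frac{\|g^{t'+1}\|^2}{2Q_{t'+1}^2}\ge\frac38 .$$
All the terms of $\beta$ are nonnegative, so each group has total weight $O(\|\beta\|)$.

The active indices with $Q_{t+1}<2$ therefore carry weight $1-o(1)$. They satisfy $1\le Q_t<7/2$, so there are at most three of them. Fix one, $t$, with $p_t\ge1/4$. The $t$th terms of $\alpha$ and of $\nabla P$ give
$$\big\|\alpha\,1_{\{D^0>t-1\}}\big\|\ge\frac1{4\sqrt2}>\frac16,\qquad\big\|x\,1_{\{D^0\ge t+1\}}\big\|\le16\|\nabla P\|=\tilde O(\gamma^2).\tag{12}$$

**Step 3: selecting children.** Call a non-leaf node $h$ *good* if $D^0_h>t-1$, $\alpha_h>0$, and
$$\|(\nabla_{X_h}\psi)_+\|+\varrho_h+\|o_h\|+n^{-5}\|X_h\|\le\gamma\alpha_h .$$
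By (10), (11) and the bound on $\beta$, the squares of the left side sum to $\tilde O(\gamma^4)$. The nodes violating this inequality thus have $\sum\alpha_h^2=\tilde O(\gamma^2)$.

Since $0\le\alpha\le x$ and $\alpha$ is supported on accepted nodes, its norm on the leaves is at most $1/20$. By (12), its norm on the good nodes is at least $1/10$.

Lemma 14(b) applies at each good $h$. For each $\omega$ with $\langle\bar\omega,\theta_h\rangle\ge0.3$, choose a label $\ell$ within $\delta$ of $\langle\bar\omega,\theta_h\rangle$. The child $(h,\omega,\ell)$ has score $D^0_h+3>t+2$.

Let $v$ have the entry $(\nabla_{o_h}\psi)(\omega)$ at each such child, and zero elsewhere. Then $v\ge0$ and $\|v\|\ge1/20$.

**Step 4: an ascent direction.** Let a dot denote the derivative in $x$ along $\bar v=v/\|v\|$. By (12), for every $j$,
$$0\le\dot Q_j\le\langle x,\bar v\rangle=\tilde O(\gamma^2).$$
Hence $\dot P\ge0$ and $\sum_j|\dot p_j|=\tilde O(\gamma^2)$. It follows that
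$$\dot\alpha=c\odot\bar v+\tilde O(\gamma^2),\qquad\dot\beta=c'\odot\bar v+\tilde O(\gamma^2),$$
where $c=\sum_jp_ja^{j-1}/Q_{j-1}$ and $c'=\sum_jp_ja^{j+1}/Q_{j+1}$. The error terms are supported on accepted nodes. The entries of $c$ and $c'$ lie in $[0,1]$, and $c'\ge p_t/Q_{t+1}\ge1/8$ on the support of $v$.

By (11) and (12), both $\alpha$ and $U$ have norm $\tilde O(\gamma^2)$ on the support of $v$. Since $|\partial_\alpha\psi|=\tilde O(|\alpha|)$, the total contribution of $\dot\alpha$ to $\dot\Theta_0$ is $\tilde O(\gamma^4)$ in absolute value. The contribution of $\dot\beta$ is at least $\gamma^3\langle v,c'\odot\bar v\rangle-\tilde O(\gamma^5)$. Therefore
$$\dot\Theta_0\ge\gamma^3/160-\tilde O(\gamma^4)>5\gamma^5 .$$
Since $\bar v$ is a nonnegative unit vector, this contradicts (10). ∎

### Proof of Proposition 9

Properties (a)–(c) follow from Lemma 15. Indeed, $\Pi$ is common to all the $H_i$, is nonnegative, vanishes at $0$, and has an $O(\gamma^{-6})$-Lipschitz gradient. Also $T=O(n/s^2)$.

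For the last claim, fix the seed, so that $\hat w=(x,U,X)$ is $\mathcal F$-measurable. If $\|\hat w\|>n^5$, then $\|\nabla\Pi(\hat w)\|\ge n$ by strong convexity, while the remainder of $\nabla\bar H$ is $\tilde O(1)$. So it suffices to work on the event $\|\hat w\|\le n^5$.

On this event, Lemma 13(a) bounds the conditional expectation of the squared norm of $x$ on the leaves accepted by $0$ by $n^{10}e^{-n}$. By Markov's inequality and Lemma 16, outside an event of probability $o(1)$,
$$\|\nabla H_0(\hat w)\|>\gamma^5.\tag{13}$$

It remains to compare $\nabla\bar H$ with $\nabla H_0$. Write $\Theta_i(w)=\Theta(W_ix,U,X)$, where $W_ix=(g^t)_t$. The matrix $W_i$ is a stack of $T+3$ diagonal matrices, and $\|W_i\|\le n$. The function $\Theta$ is $\mathcal G$-measurable and does not depend on $i$.

On arbitrary vectors the map $\beta\mapsto o$ has norm at most $n$. The proof of Lemma 15 thus shows that $\nabla\Theta$ has norm $\tilde O(n)$ and is $\tilde O(n^2)$-Lipschitz. Let $\zeta$ be the gradient of $\Theta$ in its first argument at $(W_0x,U,X)$. Then
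$$\|\nabla\Theta_i(\hat w)-\nabla\Theta_0(\hat w)\|\le\tilde O(n^3)\,\|(W_i-W_0)x\|+\|(W_i-W_0)^{\top}\zeta\| .$$

Both $x$ and $\zeta$ are $\mathcal G$-measurable. For $i\notin S$, Lemma 13(b) shows that each diagonal entry in $W_i-W_0$ has conditional second moment at most $2n^{-70}$. So the right side has conditional expectation at most $1/n$.

For $i\in S$, the left side is $\tilde O(1)$, and these indices have total weight at most $n/N\le\gamma^{12}$. Including Lemma 15(b), we obtain
$$\mathbb E\big[\|\nabla\bar H(\hat w)-\nabla H_0(\hat w)\|\ \big|\ \mathcal G\big]=\tilde O(\gamma^6).$$
By Markov's inequality and (13), $\|\nabla\bar H(\hat w)\|\ge\gamma^5/2$ with probability $1-o(1)$. Taking $\Lambda$ to be a sufficiently large power of $\ln n$ completes the proof. ∎

### Proof of Corollary 10

**The term $G^2/n$.** Take $d=1$ and
$$f(y,x)=\frac L2\Big(x-\frac GL\big(y^{(1)}-\tfrac12\big)\Big)^2 .$$
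Let $y^{(1)}$ be Bernoulli with mean $\frac12\pm\frac1{8\sqrt n}$, and let the other coordinates be zero. Then $\nabla f_G(x)=Lx\mp G/(8\sqrt n)$, and the initial gap is $G^2/(128Ln)\le\Delta$.

The two laws of the sample have relative entropy less than $1/2$, and hence total variation distance at most $1/2$. Under one of them, any algorithm has $|\nabla f_G(\hat x)|\ge G/(8\sqrt n)$ with probability at least $1/4$. Thus $\mathcal R_n\ge G^2/(256n)$.

**The second term.** The number $N$ constructed above does not depend on $s$. Let $u=1/\lceil N^{1/q}\rceil$, and choose $u$-separated points $\mathsf y_1,\dots,\mathsf y_N$ in $[0,1]^q$. Let $\mu$ be uniform on them. Put
$$\sigma=\frac{Gu}2\in\Big[\frac r{4\Lambda},\,r\Big],\qquad s=\max\Big\{1,\Big(\frac{\sigma^2n}{L\Delta}\Big)^{1/3}\Big\}.$$
Then
$$\frac{\sigma^2}{s^2}=\min\Big\{\sigma^2,\Big(\frac{L\Delta\sigma}n\Big)^{2/3}\Big\},$$
which is at least $(4\Lambda)^{-2}$ times the minimum in (1). If $s>\sqrt n$, this quantity is at most $G^2/n$ and the first bound suffices.

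Otherwise apply Proposition 9, and define
$$f_i(x)=-\frac{\sigma^2}{L\Lambda s}\,H_i\Big(\frac{Lx}\sigma\Big),\qquad f(y,x)=f_1(x)+\sum_{i=1}^N\Big(1-\frac{2\|y-\mathsf y_i\|}u\Big)_+\big(f_i(x)-f_1(x)\big).$$
At most one coefficient in the sum is nonzero, and $f(\mathsf y_i,\cdot)=f_i$. We check the three assumptions.

- Each $f(y,\cdot)$ is a convex combination of the $f_i$, which are bounded below and have $L$-Lipschitz gradients. This gives Assumption 1.
- Since $\|\nabla f_i-\nabla f_1\|\le\sigma$, the gradient is Lipschitz in $y$ with constant $2\sigma/u=G$. This gives Assumption 2.
- The initial gap is at most $\sigma^2n/(Ls^3)\le\Delta$. This gives Assumption 3.

The sampled indices are independent of the $H_i$. Conditionally on them, a sample-based algorithm sees a fixed collection of at most $n$ of these functions. Proposition 9 gives $\|\nabla f_G(\hat x)\|\ge\sigma/(\Lambda^2s)$ with probability at least $1/2$.

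For each algorithm, some realization of $f$ therefore has risk at least $\sigma^2/(2\Lambda^4s^2)$. Combining the two lower bounds proves the corollary, and with it Theorem 5. ∎
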